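\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Noninvertibility in Online Prediction of Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far regret guarantees for ARMA, SARIMA and cointegrated time series can be extended when the moving average polynomial is not invertible. For an invertible process, the conditional mean can be tracked without learning the noise distribution. We show that a single root inside the unit disk makes this task as hard as density estimation. For a $k$-dimensional series with an unknown $\beta$-smooth noise density, every algorithm has squared loss regret $\Omega(T^{k/(2\beta+k)})$, even if it knows all the coefficients. We also resolve the transition between the two cases. If $\delta$ is the logarithm of the product of the moduli of the unstable eigenvalues of the companion matrix, the minimax regret is $1+\min\{\delta T,\ \delta T^{(k+2)/(2\beta+k)},\ T^{k/(2\beta+k)}\}$ up to logarithmic factors. This holds uniformly over filters of bounded order and norm, including those with repeated roots and unit roots. The last rate remains attainable when the coefficients and the differencing transformation are unknown.
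\end{abstract}

\section{Introduction}

Economic, epidemiological and resource consumption series have trends and seasonal patterns, and their shocks are rarely Gaussian. Online learning offers forecasts for such data whose guarantees need no model of the shock distribution. Anava et al.\ \cite{anava} obtained such guarantees for ARMA processes, and Liu et al.\ \cite{liu} added differencing.

Xie, Bijral and Lavista Ferres \cite{xie} extended this approach to seasonal and cointegrated series in their NonSTOP framework. Their univariate benchmark is the conditional expectation of the next observation given the past. For squared loss their regret is $\sqrt T$ times powers of $\log T$. They also replace earlier restrictions on the moving average (MA) coefficients by invertibility, expressed through a diagonalizable companion matrix whose spectral radius $\lambda_{\max}$ is below one.

One would like to remove this assumption too, since it cannot be checked from autocorrelations. Indeed, for Gaussian noise a root inside the unit disk can be reflected outside without changing the law of the series. For other noise distributions, the conditional mean is in general a nonlinear function of the past that depends on the noise density. The question is how much of the density a forecaster must then learn.

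\subsection{Contributions}

We show that the forecaster must learn the density down to the finest scale that the data can resolve. For every filter with $\lambda_{\max}>1$, the regret is at least of order $T^{k/(2\beta+k)}$, the cumulative risk of estimating a $\beta$-smooth density on $\R^k$. The bound is tight up to a constant when there are no MA roots on the unit circle. In particular, no algorithm extends the $\sqrt T$ guarantee of \cite{xie} to any such filter when $\beta<k/2$.

We then find the minimax regret, up to logarithmic factors, uniformly in the filter. It depends on the filter only through one number $\delta$. As roots enter the disk, the regret for smooth noise is first governed by estimation of the gradient of the log density, and then by estimation of the density itself.

Finally, we give an algorithm that attains the rate $T^{k/(2\beta+k)}$, up to one logarithm, without knowing the coefficients or the transformation that removes trend and seasonality.

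The proofs are in the appendix.

\subsection{Related Work}

For squared loss, \cite{anava} obtains $O(\log^2T)$ regret under a condition that implies invertibility. Later work gives polylogarithmic regret for marginally stable systems against the Kalman filter and other linear predictors \cite{ghai,tsiamis,pai}. These comparators do not include the conditional mean of a noninvertible non-Gaussian process.

That conditional mean has mostly been studied for a known noise law. Kanter \cite{kanter} and Shepp, Slepian and Wyner \cite{ssw} bound its advantage over linear prediction. Rosenblatt \cite{rosenblatt} studies when it is nonlinear. The closest work is by Breidt and Hsu \cite{breidt}, who compute it as a low-dimensional integral. Our Eq.~(\ref{eq:post}) is a version of their representation. Coefficient estimation without invertibility is treated, for example, in \cite{velasco}. We know of no earlier minimax rates for learning this predictor when the noise density is unknown.

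Several of our tools are standard. Mixtures over a net of densities follow Yang and Barron \cite{yang}. Han, Jiang and Wu \cite{han} use compression and an entropy bound on memory to obtain optimal prediction rates under logarithmic loss, and Lemma~\ref{lem:info} is in the same spirit. The prior made of randomly signed bumps is classical \cite{tsybakov}. The main new step is Lemma~\ref{lem:oracle}, which shows that a noninvertible filter turns arbitrarily narrow bumps in the density into a shift of the conditional mean.

\section{Preliminaries: Time Series Modeling}

We write $B$ for the lag operator, $\Delta=1-B$, $\Delta_s=1-B^s$ and $z^t=(z_1,\dots,z_t)$. The standard Gaussian density on $\R^k$ is $\varphi$. Unmarked norms are Euclidean or operator norms.

\subsection{SARIMA and EC-VARMA}

We consider series in $\R^k$ given by
\begin{equation}\label{eq:model}
\Phi(B)x_t=z_t,\qquad z_t=\Theta(B)\e_t=\e_t+\sum_{i=1}^q\Theta_i\e_{t-i},\qquad t\ge1,
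\end{equation}
where $\Phi(B)=I-\sum_{i=1}^p\Phi_iB^i$ and $x_t=0$ for $t\le0$. The noise variables $\e_{1-q},\e_{2-q},\dots$ are all random and unobserved. SARIMA models arise when $k=1$ and $\Phi$ has a factor $\Delta^d\Delta_s^D$. Error-corrected (EC-VARMA) models arise when $\Phi(1)$ has reduced rank and $\Delta x_t$ is asymptotically stationary.

Put $r=kq$. The companion matrix $F\in\R^{r\times r}$ has top block row $(-\Theta_1,\dots,-\Theta_q)$ and identity blocks just below the diagonal. Its eigenvalues satisfy $\det\Theta(\zeta)=\prod_i(1-\lambda_i\zeta)$. We measure noninvertibility by the logarithmic Mahler measure
\[
\delta=\sum_{i=1}^r\log\max\{1,|\lambda_i|\}.
\]
Thus $\delta>0$ exactly when $\lambda_{\max}>1$.

\subsection{Hidden Noise Coordinates}\label{sec:hidden}

The linear map from $\e^t=(\e_{1-q},\dots,\e_t)$ to $z^t$ is onto and has an $r$-dimensional kernel. Take a matrix whose columns are an orthonormal basis of the kernel, and let $b_s=b_{s,t}$ be its block of $k$ rows for time $s$. Then $\sum_sb_s^\top b_s=I$. Define
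\[
U=\sum_sb_s^\top\e_s,\quad \hat\e_s=\e_s-b_sU,\quad
\ell_t=\sum_{i=1}^q\Theta_i\hat\e_{t+1-i},\quad H_t=\sum_{i=1}^q\Theta_ib_{t+1-i}.
\]
The residuals $\hat\e_s$ carry the same information as $z^t$, and $U$ is hidden. We have $z_{t+1}=\ell_t+H_tU+\e_{t+1}$. For i.i.d.\ centered noise with density $f=\varphi e^g$, the conditional density of $U$ given $z^t$ is
\begin{equation}\label{eq:post}
\pi(u)\ \propto\ \exp\Big(-\tfrac12\|u\|^2+\sum_sg(\hat\e_s+b_su)\Big).
\end{equation}
The conditional mean of $z_{t+1}$ is therefore
\[
m_t=\ell_t+\mu_t,\qquad \mu_t=H_t\int u\,\pi(u)\,du .
\]
For standard Gaussian noise, $\mu_t=0$.

\section{Univariate Bounds}

In this section $k=1$, and we make three assumptions.
\begin{itemize}
\item[U1)] The series follows Eq.~(\ref{eq:model}) with $1+\sum_i|\Theta_i|\le A$.
\item[U2)] The noise is i.i.d.\ with density in $\cF$, the set of densities $\varphi e^g$ with $g$ even and $\|g\|_{C^\beta}\le L$. Here $\beta,L>0$.
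\item[U3)] The loss is squared error.
\end{itemize}
The norm condition in U2 means that all derivatives of $g$ of order at most $m=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $m$ are $(\beta-m)$-H\"older with constant $L$. The class $\cF$ is far smaller than the class of noise laws allowed in \cite{xie}, which strengthens our lower bounds.

The regret of forecasts $\tilde x_t$ is
\begin{equation}\label{eq:regret}
\text{Regret}=\sum_{t=1}^T\Big(\E\|x_t-\tilde x_t\|^2-\E\big\|x_t-\E[x_t\mid x^{t-1}]\big\|^2\Big).
\end{equation}
Let $R_T(\Theta)$ be the infimum over algorithms of the supremum of the regret over $f\in\cF$. The algorithm may know everything except $f$. Since $x_t-z_t$ is then a known function of the past, $R_T$ does not depend on $\Phi$.

Throughout, $c$ and $C$ are positive constants depending only on $k,q,A,\beta,L$, and $T\ge3$. We write $a\approx b$ if $a/b$ and $b/a$ are both at most $C\log^CT$.

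\begin{theorem}\label{thm:uni}
Under U1--U3,
\[
1+R_T(\Theta)\ \approx\ 1+\min\big\{\delta T,\ \delta T^{3/(2\beta+1)},\ T^{1/(2\beta+1)}\big\}.
\]
For a fixed $\Theta$ with a root inside the unit circle and none on it, $R_T(\Theta)$ is of exact order $T^{1/(2\beta+1)}$ as $T\to\infty$.
\end{theorem}

\emph{Remark 1:} Table~\ref{tab:rates} lists the regimes. For $\beta>1$, the middle rate is $\delta$ times the cumulative risk of estimating the derivative of a $\beta$-smooth density.

\emph{Remark 2:} For $\beta<1/2$, regret $\sqrt T$ is attainable if and only if $\lambda_{\max}\le1+T^{-1/2}$, up to logarithmic factors in both the regret and the margin.

\begin{table}[t]
\caption{Univariate Minimax Regret up to Logarithmic Factors}\label{tab:rates}
\centering
\begin{tabular}{|c|c|c|c|}\hline
Smoothness & Range of $\delta$ & Regret & Attained by\\\hline
$\beta\le1$ & $\delta\le T^{-2\beta/(2\beta+1)}$ & $1+\delta T$ & linear forecast $\ell_t$\\\hline
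$\beta>1$ & $\delta\le T^{-2/(2\beta+1)}$ & $1+\delta T^{3/(2\beta+1)}$ & Algorithm~\ref{alg:plug}\\\hline
any $\beta$ & larger $\delta$ & $T^{1/(2\beta+1)}$ & Algorithm~\ref{alg:mix}\\\hline
\end{tabular}
\end{table}

\subsection{Why Fine Structure Matters}

A conditional mean is an integral, so one might expect it to ignore narrow oscillations of $f$. The following informal calculation shows why it does not.

Take $z_t=\e_t-2\e_{t-1}$. Then $b_{t-j}$ is of order $2^{-j}$. Suppose $g$ oscillates with amplitude $a$ and wavelength $1/N$. At lag $j=\log_2N$, the term $g(\hat\e_{t-j}+b_{t-j}u)$ in Eq.~(\ref{eq:post}) changes by about $a$ as $u$ moves a unit distance. It therefore shifts the mean of $\pi$ by about $a$, however large $N$ is. Each scale of the density is magnified by some lag.

\section{Multivariate Bounds}

For general $k$ the assumptions are as follows.
\begin{itemize}
\item[M1)] The series follows Eq.~(\ref{eq:model}) with $1+\sum_i\|\Theta_i\|\le A$.
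\item[M2)] The noise is i.i.d.\ with density in $\cF$, now defined on $\R^k$. Even means $g(-x)=g(x)$.
\item[M3)] The loss is squared Euclidean error.
\end{itemize}

For the middle regime we use Algorithm~\ref{alg:plug}. It estimates the density from old residuals and inserts the estimate into Eq.~(\ref{eq:post}). Its truncation level is $K=C_0\sqrt{\log T}$, for a sufficiently large constant $C_0$.

\begin{algorithm}[t]
\caption{Plug-in Forecaster}\label{alg:plug}
\begin{algorithmic}[1]
\REQUIRE Filter $\Theta$. Class $\cF$. Horizon $T$.
\STATE Predict $\tilde z_1=0$.
\FOR{$n=1,2,4,\dots$ with $n<T$}
\STATE Compute $\hat f\in\cF$ from $z^n$ as in Lemma~\ref{lem:est}.
\FOR{$t=n$ to $\min\{2n,T\}-1$}
\STATE If $t<n+q$, predict $\tilde z_{t+1}=0$ and go to the next round.
\STATE Treat $z_{n+q+1},\dots,z_t$ as a new series of length $j=t-n-q$.
\STATE Let $\hat\pi$ be Eq.~(\ref{eq:post}) for this series and $\hat f$, conditioned on $\|u\|\le K$.
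\STATE Predict $\tilde z_{t+1}=\ell_j+H_j\int u\,\hat\pi(u)\,du$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:multi}
Assume M1--M3, and let
\[
\rho_T=\min\big\{\delta T,\ \delta T^{(k+2)/(2\beta+k)},\ T^{k/(2\beta+k)}\big\}.
\]
\begin{itemize}
\item[(a)] $1+R_T(\Theta)\approx1+\rho_T$. Moreover, $R_T(\Theta)\le C(\delta T+\log T)$.
\item[(b)] If $\delta>0$, then $R_T(\Theta)\ge c\,T^{k/(2\beta+k)}$ for all $T\ge T_0(\Theta)$.
\item[(c)] If $F$ has no eigenvalue of modulus one, then $R_T(\Theta)\le C_\Theta T^{k/(2\beta+k)}$.
\end{itemize}
\end{theorem}

\emph{Remark 1:} Theorem~\ref{thm:uni} is the case $k=1$. In part (a) the filter may depend on $T$, and $F$ need not be diagonalizable.

\emph{Remark 2:} The exponent involves the full dimension $k$, even if only one eigenvalue is unstable. It does not involve the cointegrating rank.

\emph{Remark 3:} The multivariate benchmark of \cite{xie} uses the true past innovations. Giving those to the benchmark in Eq.~(\ref{eq:regret}) only lowers its loss, so our lower bounds also hold in that formulation.

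\section{Unknown Transformations}

We now withhold the coefficients and the transformation, as in NonSTOP. The learner has a finite set $\mathcal M$ of scalar lag polynomials with constant term one, such as $\{1,\Delta,\Delta\Delta_s\}$. Let $\mathcal K$ be the set of pairs $(\Phi,\Theta)$ that satisfy M1, $1+\sum_i\|\Phi_i\|\le A$, and $\det\Phi(\zeta)\ne0$ for $|\zeta|<1$. In this section, constants may also depend on $p$ and $\mathcal M$.

Algorithm~\ref{alg:mix} uses the transformations to locate the next observation roughly, and a Bayesian mixture to refine the forecast. We write $[y]_K$ for the projection of $y$ onto the ball of radius $K$.

\begin{algorithm}[t]
\caption{Mixture Forecaster}\label{alg:mix}
\begin{algorithmic}[1]
\REQUIRE Classes $\mathcal K,\cF$. Transformations $\mathcal M$. Horizon $T$. A large constant $C_1$.
\STATE Let $\bar P$ be the finite mixture of Lemma~\ref{lem:net}.
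\FOR{$t=1$ to $T$}
\STATE Choose $\tau\in\mathcal M$ with $\|\tau(B)x_s\|\le K$ for all $s<t$, or any $\tau$ if there is none.
\STATE Set $y_t=(1-\tau(B))x_t$, which depends only on $x^{t-1}$.
\STATE Predict $\tilde x_t=y_t+\E_{\bar P}\big[[x_t-y_t]_{C_1K}\mid x^{t-1}\big]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
Assume M1--M3 and $(\Phi,\Theta)\in\mathcal K$. Suppose that some $\tau_*\in\mathcal M$ satisfies $\E\|\tau_*(B)x_t\|^2\le A^2$ for all $t\le T$. Then Algorithm~\ref{alg:mix} has
\[
\text{Regret}\le C\,T^{k/(2\beta+k)}\log T .
\]
\end{theorem}

\emph{Remark:} By Theorem~\ref{thm:multi}(b), for a fixed filter with $\lambda_{\max}>1$, knowing the transformation and all coefficients saves at most a factor of order $\log T$.

\section{Examples}

\subsection{Univariate Setting}

The simulations in \cite{xie} use the model
\[
\Delta\Delta_{12}x_t=(1-\theta B)(1-0.4B^{12})\e_t
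\]
with $\theta=0.95$. Here $R_T=O(\log T)$. Replacing $\theta$ by $1/0.95$ leaves every autocorrelation of the differenced series unchanged, but raises $R_T$ to exact order $T^{1/(2\beta+1)}$.

To see the transition, take $\beta=2$ and $\theta=1+T^{-\kappa}$. Up to logarithms, the regret is constant for $\kappa\ge3/5$, is $T^{3/5-\kappa}$ for $2/5\le\kappa\le3/5$, and is $T^{1/5}$ for $0\le\kappa\le2/5$.

\subsection{Multivariate Setting}

Take any EC-VARMA model with $\Theta(B)=I-\mathrm{diag}(2,0,\dots,0)B$. With $k=28$ series and $\beta=2$, the minimax regret is of exact order $T^{7/8}$. Changing the entry $2$ to $1/2$ reduces it to $O(\log T)$.

\section{Conclusions and Future Work}

Invertibility is what allows the methods of \cite{xie} to compete with the conditional mean while ignoring the noise distribution. We have determined the cost of violating it, from roots just inside the unit circle to roots well inside.

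The powers of $\log T$ in Theorem~\ref{thm:multi}(a) are not optimized. Our upper bounds use the symmetry and Gaussian tails of the class $\cF$. It remains to adapt to small $\delta$ when the filter is unknown, and to replace the large mixture in Algorithm~\ref{alg:mix} by an efficient procedure.

\appendix

\section{More Background: The Companion Matrix and Hidden Noise}

We may assume that $T$ exceeds a large constant. Sums over $t<T$ start at $t=0$. Each $f\in\cF$ is symmetric and lies between $e^{-L}\varphi$ and $e^L\varphi$. Hence $z_t$ and $U$ are sub-Gaussian with constant $C$. For large $C_0$, their probabilities and second moments outside the ball of radius $K$ are at most $T^{-20}$.

For $f,f_0\in\cF$, the identity $\KL(f\|f_0)=\int f\,(e^{g_0-g}-1+g-g_0)$ gives
\begin{equation}\label{eq:kl}
\KL(f\|f_0)\le C\int\varphi\,(g-g_0)^2 .
\end{equation}
If a matrix $M$ has bounded size and norm, and spectral radius at most $\varrho$ with $\varrho\ge1/2$, its Schur form gives
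\begin{equation}\label{eq:schur}
\|M^j\|\le C(j+1)^C\varrho^j .
\end{equation}

The state $X_t=(\e_t,\dots,\e_{t-q+1})$ obeys $X_t=FX_{t-1}+(z_t,0,\dots,0)$. We need a version of Section~\ref{sec:hidden} in which part of $X_0$ is revealed. Let $V\ne\{0\}$ be an $F$-invariant subspace of $\R^r$. Let $F_V$ be the restriction of $F$ to $V$, and define $\delta_V$ from the eigenvalues of $F_V$. Write $X_t^\perp$ for the projection of $X_t$ onto $V^\perp$, and let $\cG_t^V=\sigma(X_0^\perp,z^t)$.

The kernel of $\e^t\mapsto(X_0^\perp,z^t)$ consists of the sequences with $X_0\in V$ and $X_s=F^sX_0$. Define $b_{s,t},U,\hat\e_s,\ell_t,H_t,m_t,\mu_t$ from this kernel. All formulas of Section~\ref{sec:hidden} hold with $\cG_t^V$ in place of $z^t$. The original problem is $V=\R^r$, and we add a superscript $V$ when we compare the two. Set
\[
\Sigma_t=I+H_tH_t^\top,\qquad p_{s,t}=\|b_{s,t}\|_F^2,\qquad v_{s,t}=H_tb_{s,t}^\top .
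\]
Then $\sum_sp_{s,t}\le r$ and $\sum_s\|v_{s,t}\|_F^2=\|H_t\|_F^2$.

Part (i) of the next lemma is a uniform finite-sample form of the Kolmogorov--Szeg\H{o} formula.

\begin{lemma}\label{lem:geom}
Let $D_t=\prod_{j<t}\det\Sigma_j$.
\begin{itemize}
\item[(i)] $2\delta_Vt\le\log D_t\le2\delta_Vt+C\log(t+2)$, and $\sum_{j<t}\|H_j\|_F^2\le C(\delta_Vt+\log(t+2))$.
\item[(ii)] For $1\le s\le t$,
\[
p_{s,s}\ge\delta_V/A^2,\qquad p_{s,t+1}\ge p_{s,t}/A^2,\qquad 0\le p_{s,t}-p_{s,t+1}\le\|v_{s,t}\|_F^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
These quantities do not depend on $f$, so take $f=\varphi$. Then $\Sigma_t=\mathrm{Cov}(z_{t+1}\mid\cG_t^V)$ and $p_{s,t}=\tr\mathrm{Cov}(\e_s\mid\cG_t^V)$. In particular $I\preceq\Sigma_t\preceq A^2I$. By invariance of $V$, the pair $(X_0^\perp,z_1)$ determines $X_1^\perp$. Stationarity then gives $\Sigma_{t+1}\preceq\Sigma_t$.

Let $O:V\to\R^{kt}$ send $y$ to the top blocks of $Fy,\dots,F^ty$. Given $X_0^\perp$, the vector $z^t$ is a constant plus a unit triangular matrix times $(\e_1,\dots,\e_t)-O(X_0-X_0^\perp)$. Thus $D_t=\det(I+O^\top O)$.

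For $t\ge q$ we have $\|Oy\|\ge\|F^ty\|$. Weyl's product inequality for singular values therefore gives $D_t\ge e^{2\delta_Vt}$. Since $\log\det\Sigma_j$ is nonincreasing, it is at least $2\delta_V$ for every $j$.

By Cauchy--Binet, $D_t$ is the sum, over sets of at most $r$ rows of $O$, of the squared norm of their exterior product. Write such rows as $y_iF_V^{s_i}$ with $\|y_i\|\le1$ and $0=s_0\le s_1\le\dots\le s_m\le t$. Factoring out common powers one at a time bounds the norm of their product by
\[
\prod_{i=1}^m\big\|(\wedge^{m-i+1}F_V)^{s_i-s_{i-1}}\big\|\le C(t+1)^Ce^{\delta_Vt}.
\]
Here we used Eq.~(\ref{eq:schur}) and the fact that every exterior power of $F_V$ has spectral radius at most $e^{\delta_V}$. This proves the upper bound on $D_t$. The bound on $H_j$ follows from $\tr(\Sigma_j-I)\le A^2\log\det\Sigma_j$.

For (ii), $p_{s,s}=\tr(I-\Sigma_{s-1}^{-1})\ge A^{-2}\log\det\Sigma_{s-1}$. Observing $z_{t+1}=\ell_t+H_tU+\e_{t+1}$ gives
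\[
p_{s,t+1}=\tr\big(b_{s,t}(I+H_t^\top H_t)^{-1}b_{s,t}^\top\big).
\]
The inverse is at most $I$, at least $A^{-2}I$, and at least $I-H_t^\top H_t$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $f\in\cF$, and let $\mathcal E_t=\E\|z_{t+1}-m_t\|^2$ in the original problem. Then
\begin{align}
\sum_{t<T}\E\|\mu_t^V-\mu_t\|^2&\le C\log T\,\big((\delta-\delta_V)T+\log T\big),\label{eq:side}\\
\sum_{t<T}(\mathcal E_t-\mathcal E_T)&\le C\log^2T.\label{eq:restart}
\end{align}
\end{lemma}

\begin{proof}
Write $h$ for differential entropy and $h_t^V=h(z_{t+1}\mid\cG_t^V)$. In orthonormal coordinates, $(X_0^\perp,z^t)$ is an invertible linear function of the residual vector $\hat\e$. Its Jacobian is $D_t^{1/2}$, as the Gaussian covariance shows. Therefore
\[
h(X_0^\perp)+\sum_{j<t}h_j^V=\tfrac12\log D_t+(t+q)h(f)-h(U\mid\hat\e).
\]
Bounded density and variance give $|h(X_0^\perp)|\le C$, and bounded variance gives $h(U\mid\hat\e)\le C$. By Eq.~(\ref{eq:post}), $\pi(u+y)\ge c\,\pi(u)$ whenever $y\cdot u\le0$ and $\|y\|\le(t+q)^{-1/\min\{\beta,1\}}$. Integrating over this half ball gives $\pi\le C(t+2)^C$, so $h(U\mid\hat\e)\ge-C\log(t+2)$. Lemma~\ref{lem:geom} now yields
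\begin{equation}\label{eq:entropy}
\Big|\sum_{j<t}h_j^V-t\,(h(f)+\delta_V)\Big|\le C\log(t+2).
\end{equation}

For $\sigma$-fields $\cG\subseteq\cG'$, Pinsker's inequality applied to $[z_t]_K$ gives
\[
\E\big\|\E[z_t\mid\cG']-\E[z_t\mid\cG]\big\|^2\le CK^2\big(h(z_t\mid\cG)-h(z_t\mid\cG')\big)+CT^{-20}.
\]
Together with Eq.~(\ref{eq:entropy}), this proves Eq.~(\ref{eq:side}) with $m$ in place of $\mu$. For $f=\varphi$ we have $m=\ell$. The difference $\ell_t^V-\ell_t$ is linear in the noise, so its second moment under $f$ is at most $e^L$ times its second moment under $\varphi$. Since $\mu=m-\ell$, Eq.~(\ref{eq:side}) follows.

By stationarity, the same inequality gives $\mathcal E_t-\mathcal E_T\le CK^2(h_t-h_T)+CT^{-20}$. The sequence $h_t$ is nonincreasing, so Eq.~(\ref{eq:entropy}) implies $h_T\ge h(f)+\delta$. Summing over $t$ proves Eq.~(\ref{eq:restart}).
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}: Lower Bounds}

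\begin{proof}
\textbf{Step 1: A prior on densities.} Let $N=\lceil T^{1/(2\beta+k)}\rceil$. Up to constants,
\[
\rho_T\asymp T\min\{\delta,\ \delta N^{2-2\beta},\ N^{-2\beta}\}.
\]
Let $0<a\le\alpha N^{-\beta}$, where $\alpha$ is a small constant. Until $\alpha$ is fixed in Step 2, the other constants do not depend on it.

Fix a nonzero real Schwartz function $\chi$ on $\R^k$ with Fourier support in the unit ball. Let $\cL=\sum_j\partial_j^2-x\cdot\nabla$ be the Ornstein--Uhlenbeck operator. For $i\in\mathcal I=\{N+1,\dots,2N\}^k$ and $\xi\in[-1,1]^{\mathcal I}$, define
\begin{gather*}
\psi_i(x)=N^{-2}\big(\chi(Nx-i)+\chi(-Nx-i)\big),\qquad G_\xi=a\sum_i\xi_i\psi_i,\\
w_\xi=\cL G_\xi,\qquad f_\xi=\varphi\,(1+w_\xi).
\end{gather*}
The function $w_\xi$ is even, has Fourier support in the ball of radius $N$, and satisfies $\int\varphi w_\xi=0$.

Each of $|\cL\psi_i|$, $N^{-1}\|\nabla\cL\psi_i\|$ and $N\|\nabla\psi_i\|$ is at most $C\kappa_i$, where
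\[
\kappa_i(x)=(1+\|Nx-i\|)^{-k-1}+(1+\|Nx+i\|)^{-k-1}.
\]
Since $\sum_i\kappa_i\le C$ and $\int\kappa_i\le CN^{-k}$, we obtain
\begin{equation}\label{eq:size}
|w_\xi|\le Ca,\quad \|\nabla G_\xi\|\le Ca/N,\quad
\int\varphi\,\big(w_\xi^2+N^{-2}\|\nabla w_\xi\|^2\big)\le Ca^2N^{-k}\|\xi\|^2 .
\end{equation}
Bernstein's inequality for band-limited functions gives, for all directions $y_1,\dots,y_m$,
\begin{equation}\label{eq:bern}
|\partial_{y_1}\cdots\partial_{y_m}w_\xi|\le CaN^m\|y_1\|\cdots\|y_m\|,
\end{equation}
with $C$ independent of $m$. For small $\alpha$, it follows that $|w_\xi|\le1/2$ and $\|\log(1+w_\xi)\|_{C^\beta}\le CaN^\beta\le L$. Thus $f_\xi\in\cF$.

Draw $\xi$ uniformly from $\{-1,1\}^{\mathcal I}$, and put $\chi_1=\sum_j\partial_j^2\chi$. As $N\to\infty$, the function $N^{-1}(\nabla\cL\psi_i)((y+i)/N)$ tends to $\nabla\chi_1(y)$, uniformly in $i$ and $\|y\|\le1$. No directional derivative of $\chi_1$ vanishes on the whole unit ball, because it is analytic and has a nonzero Fourier transform. Also $\varphi\ge c$ at the points $(y+i)/N$. Summing over $i$ gives
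\begin{equation}\label{eq:fisher}
\E_\xi\int\varphi\,\nabla w_\xi\nabla w_\xi^\top\succeq c\,a^2N^2I .
\end{equation}

Finally, let $\sigma_\xi=\nabla w_\xi/(1+w_\xi)$. The identity $\int\nabla\pi=0$ and Eq.~(\ref{eq:post}) give
\begin{equation}\label{eq:stein}
\mu_t^V=\E\Big[\sum_sv_{s,t}\,\sigma_\xi(\e_s)\ \Big|\ \cG_t^V,\xi\Big].
\end{equation}

\textbf{Step 2: Choosing the amplitude.} Averaging the regret over the prior gives
\begin{equation}\label{eq:bayes}
R_T\ge\sum_{t<T}\E\|\mu_t\|^2-\sum_{t<T}\E\big\|\E[\mu_t\mid z^t]\big\|^2 .
\end{equation}
Lemma~\ref{lem:learner} bounds the second sum by
\begin{equation}\label{eq:learner}
C\alpha^2a^2\min\{T,\ N^2(\delta T+\log T)\}.
\end{equation}
Lemma~\ref{lem:oracle} supplies a constant $\eta\in(0,1]$ with the following property. For an invariant subspace $V$, put $\nu=\eta^2/N^2$ and $S=\max_{t\le T}\sum_s\min\{p_{s,t},\nu\}$. Then
\begin{equation}\label{eq:oracle}
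a^2N^2S\le\eta^2\quad\Longrightarrow\quad
\sum_{t<T}\E\|\mu_t^V\|^2\ge c\,a^2T\min\{1,\delta_VN^2\}-C .
\end{equation}
We apply this in three cases, with $\alpha$ fixed small enough for all of them.

\emph{Part (a), when $\beta\ge1$ or $\delta N^2\le1$.} Take $V=\R^r$ and $a=\alpha N^{-\max\{\beta,1\}}$. Then $a^2N^2S\le\alpha^2r\le\eta^2$, so
\[
R_T\ge(c-C\alpha^2)\,a^2T\min\{1,\delta N^2\}-C\log T\ge c'\rho_T-C\log T .
\]

\emph{Part (a), when $\beta<1$ and $\delta N^2>1$.} Let $\Lambda=\log^2T$ and
\[
a_j^2=\alpha^2\min\{\delta,N^{-2\beta}\}\Lambda^{-2j},\qquad j=0,\dots,r.
\]
The $r+1$ intervals $(a_j^2/\Lambda,\,a_j^2\Lambda)$ are disjoint, so one of them contains no $\log|\lambda_i|$. Let $a$ be the corresponding $a_j$. Let $V$ be the real spectral subspace for the eigenvalues with $\log|\lambda_i|\ge a^2\Lambda$. Then $\delta-\delta_V\le ra^2/\Lambda\le\delta/2$.

The matrix $F_V^{-1}$ has bounded norm, since $\|F_V\|\le C$ and $|\det F_V|\ge1$. A unit vector in the kernel has $\|X_t\|\le1$ and $X_s=F_V^{-(t-s)}X_t$ for $0\le s\le t$. So Eq.~(\ref{eq:schur}) gives $p_{s,t}\le CT^Ce^{-2a^2\Lambda(t-s)}$ for all $s$. Since $\nu\ge T^{-C}$, we get
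\[
S\le\nu\Big(2+\frac{C\log T}{a^2\Lambda}\Big),\qquad
a^2N^2S\le\eta^2\Big(2a^2+\frac C{\log T}\Big)\le\eta^2 .
\]
Now combine $\|\mu_t\|^2\ge\frac12\|\mu_t^V\|^2-\|\mu_t^V-\mu_t\|^2$ with Eq.~(\ref{eq:side}) and Eqs.~(\ref{eq:bayes})--(\ref{eq:oracle}). This gives
\[
R_T\ge\Big(c-C\alpha^2-\frac C{\log T}\Big)a^2T-C\log^2T\ge\frac{c'\rho_T}{\log^{4r}T}-C\log^2T .
\]
In both cases $1+\rho_T\le C(1+R_T)\log^CT$.

\emph{Part (b).} Fix $\Theta$ with $\delta>0$. Take $a=\alpha N^{-\beta}$, and let $V$ be the spectral subspace for $|\lambda_i|>1$. Then $\delta_V=\delta$, and $p_{s,t}\le C_\Theta\varrho^{t-s}$ for some $\varrho<1$. Hence $S\le C_\Theta\nu\log T$ and $a^2N^2S\to0$. Also $\delta N^2\ge1$ for large $T$. The same combination gives $R_T\ge ca^2T-C\log^2T$, which proves (b).
\end{proof}

\begin{lemma}\label{lem:learner}
The second sum in Eq.~(\ref{eq:bayes}) is bounded by Eq.~(\ref{eq:learner}).
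\end{lemma}

\begin{proof}
Let $\bar\xi$ be the posterior mean of $\xi$ given any fixed set of at most $T+q$ noise variables. Revealing all signs other than $\xi_i$ can only increase $\E\bar\xi_i^2$. After they are revealed, two product densities $P_\pm$ remain, and the second moment of the posterior mean is
\[
\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le CTa^2N^{-k}\le C\alpha^2 .
\]
We used subadditivity of squared Hellinger distance and Eq.~(\ref{eq:size}). A second use of Eq.~(\ref{eq:size}) gives
\begin{equation}\label{eq:bar}
\E\int\varphi\,\big(w_{\bar\xi}^2+N^{-2}\|\nabla w_{\bar\xi}\|^2\big)\le C\alpha^2a^2 .
\end{equation}

The conditional density of one more noise variable is $f_{\bar\xi}$, and $\KL(f_{\bar\xi}\|\varphi)\le\int\varphi w_{\bar\xi}^2$. By the chain rule, the mixture law of $\e^T$ has divergence at most $C\alpha^2a^2T$ from the standard Gaussian law. The same bound holds for the induced laws of $z^T$. A law with mean $\ell_t+y$ has divergence at least $\|y\|^2/(2A^2)$ from $\mathcal N(\ell_t,\Sigma_t)$. The chain rule for $z^T$ now gives the bound $C\alpha^2a^2T$.

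For the other bound, Bayes' rule gives $\E[\sigma_\xi(\e_s)\mid\e^t]=\sigma_{\bar\xi}(\e_s)$, where $\bar\xi$ conditions on all variables in $\e^t$ except $\e_s$. This vector is odd in $\e_s$ and even in every other variable. The mixture law is invariant under changing the sign of any one variable. Hence these vectors are centered and uncorrelated for different $s$. By Eq.~(\ref{eq:bar}), each has second moment at most $C\alpha^2a^2N^2$. Eq.~(\ref{eq:stein}) and Jensen's inequality give
\[
\E\big\|\E[\mu_t\mid z^t]\big\|^2\le C\alpha^2a^2N^2\|H_t\|_F^2 .
\]
Sum over $t$ using Lemma~\ref{lem:geom}(i).
\end{proof}

\begin{lemma}\label{lem:oracle}
Eq.~(\ref{eq:oracle}) holds for a sufficiently small constant $\eta$ and all sufficiently large $T$.
\end{lemma}

\begin{proof}
Fix $t$ and $\xi$, and drop them from $b_s,v_s,w,G,\sigma$. We test $\mu_t^V$ against a statistic built from the residuals whose error is smaller than the width of a bump. Define
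\begin{gather*}
J=\{s:p_{s,t}\le\nu\},\qquad W_t=\sum_{s\in J}\|v_s\|_F^2,\qquad M=aN\sqrt{W_t},\\
\Psi(u)=\sum_{s\in J}v_s\nabla w(\e_s-b_su).
\end{gather*}
The statistic $\Psi(U)=\sum_{s\in J}v_s\nabla w(\hat\e_s)$ is $\cG_t^V$-measurable.

\textbf{Step 1: Size of the statistic.} Let $Z$ be a partial derivative of $\Psi$ of order $m\ge0$ at $u=0$. It is a sum of independent vectors. By Eq.~(\ref{eq:bern}) and $N\|b_s\|\le\eta$, the summand for $s$ has norm at most $CaN\|v_s\|_F\eta^m$. Hence $\|Z-\E Z\|_{L^4}\le CM\eta^m$.

For $m=0$, symmetry gives $\E Z=0$. For $m\ge1$, any derivative $\partial^{m+1}w$ in unit directions satisfies
\[
\Big|\int\varphi\,(1+w)\,\partial^{m+1}w\Big|\le C\big(aN^{m-1}+a^2N^{m+1}\big).
\]
For the first term we moved two derivatives onto $\varphi$. Since $\sum_{s\in J}\|v_s\|_F\|b_s\|\le\sqrt{W_tS}$, it follows that
\[
\|\E Z\|\le C(a+a^2N^2)\eta^{m-1}\sqrt{W_tS}
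=CM\eta^{m-1}\big(\sqrt S/N+aN\sqrt S\big)\le CM\eta^m .
\]
The last step uses the hypothesis on $S$, and $\sqrt r/N\le\eta$ for large $T$. Thus $\|Z\|_{L^4}\le CM\eta^m$, with $C$ independent of $m$ and $\eta$.

By Eq.~(\ref{eq:bern}), the Taylor series of $\Psi$ converges everywhere. Sub-Gaussianity gives $(\E\|U\|^{4m})^{1/4}\le(C\sqrt m)^m$. Applying H\"older's inequality to each term, which requires no independence between $U$ and $Z$, yields
\begin{equation}\label{eq:shift}
\|\Psi(U)-\Psi(0)\|_{L^2}\le CM\sum_{m\ge1}\frac{(Cr\eta\sqrt m)^m}{m!}\le C\eta M .
\end{equation}
The same expansion shows that $\Psi$ and its first two derivatives, evaluated at $U$, have $L^2$ norm at most $CM$.

\textbf{Step 2: Indices in $J$.} By Eq.~(\ref{eq:stein}),
\begin{equation}\label{eq:corr}
\E\langle\Psi(U),\mu_t^V\rangle=\sum_s\E\langle\Psi(U),v_s\sigma(\e_s)\rangle .
\end{equation}
Put $Y=\sum_{s\in J}v_s\sigma(\e_s)$. Independence and symmetry give $\|Y\|_{L^2}\le CM$ and
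\[
\E\langle\Psi(0),Y\rangle=\sum_{s\in J}\int\varphi\,\|v_s\nabla w\|^2 .
\]
Average over $\xi$ and use Eqs.~(\ref{eq:fisher}) and (\ref{eq:shift}). The indices in $J$ contribute at least $(c-C\eta)M^2$ to Eq.~(\ref{eq:corr}). Fix $\eta$ so that this is at least $cM^2/2$.

\textbf{Step 3: Indices outside $J$.} Let $s\notin J$, and condition on $\xi$ and all noise variables except $\e_s=x$. The function $y(x)=v_s^\top\Psi(U)$ depends on $x$ only through the summand $b_s^\top x$ of $U$.

We have $\nabla w=(\cL-1)\nabla G$. The operator $\cL$ is symmetric in $L^2(\varphi)$, and $\nabla G$ is odd. Therefore
\[
\int f_\xi\,\sigma\cdot y=\int\varphi\,\nabla w\cdot y
=\int\varphi\,\nabla G\cdot\Big(\cL y-y+\int\varphi y\Big).
\]
In $L^2(\varphi)$ we have $\|\cL y\|^2=\|\nabla y\|^2+\|\nabla^2y\|^2$ and the Poincar\'e inequality $\|y-\int\varphi y\|\le\|\nabla y\|$. By Eq.~(\ref{eq:size}), the last display is at most
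\[
C\,\frac aN\big(\|\nabla y\|_{L^2(\varphi)}+\|\nabla^2y\|_{L^2(\varphi)}\big)
\]
in absolute value. Each derivative of $y$ produces a factor $b_s$, and $\|b_s\|\le1$. Using $\varphi\le2f_\xi$ and Step 1, term $s$ of Eq.~(\ref{eq:corr}) is at most $C(a/N)\|v_s\|_F\|b_s\|M$ in absolute value. These bounds sum to at most $C(a/N)\|H_t\|_FM$.

Combine Steps 2 and 3 with $\|\Psi(U)\|_{L^2}\le CM$ and Cauchy--Schwarz. With the expectation now also over $\xi$, we obtain
\begin{equation}\label{eq:oneround}
\E\|\mu_t^V\|^2\ge c\,a^2N^2W_t-Ca^2N^{-2}\|H_t\|_F^2 .
\end{equation}

\textbf{Step 4: Summing over time.} For $1\le s\le T$ we claim that
\[
\sum_{t=s}^{T-1}\mathbf 1\{p_{s,t}\le\nu\}\|v_{s,t}\|_F^2\ \ge\ A^{-2}\min\{\delta_V,\nu\}-\min\{p_{s,T},\nu\}.
\]
If $p_{s,T}>\nu$, the right side is nonpositive. Otherwise, let $t_0\ge s$ be the first time with $p_{s,t_0}\le\nu$. The first two inequalities of Lemma~\ref{lem:geom}(ii) give $p_{s,t_0}\ge A^{-2}\min\{\delta_V,\nu\}$. The third telescopes from $t_0$ to $T$ and proves the claim.

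Summing over $s$ gives $\sum_{t<T}W_t\ge A^{-2}T\min\{\delta_V,\nu\}-S$. Eq.~(\ref{eq:oneround}) and Lemma~\ref{lem:geom}(i) then yield
\[
\sum_{t<T}\E\|\mu_t^V\|^2\ge c\,a^2T\min\{1,\delta_VN^2\}-C-Ca^2N^{-2}(\delta_VT+\log T).
\]
Since $\delta_V\le C\min\{1,\delta_VN^2\}$, the last term is absorbed by the other two for large $T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}: Upper Bounds}

\begin{proof}
We may take $\Phi=I$.

\textbf{Step 1: The first and third rates.} By Lemma~\ref{lem:geom}, the forecast $\ell_t$ has regret
\[
\sum_{t<T}\E\|\mu_t\|^2\le C\sum_{t<T}\|H_t\|_F^2\le C(\delta T+\log T).
\]
Theorem~\ref{thm:unknown} with $\mathcal M=\{1\}$ gives $R_T\le CT^{k/(2\beta+k)}\log T$. For $\beta\le1$, these two bounds prove the upper bound in (a).

\textbf{Step 2: The middle rate.} Let $\beta>1$, and consider the epoch of Algorithm~\ref{alg:plug} that starts at $n$. Its first $q$ rounds cost at most $C$. The new series uses only $\e_{n+1},\e_{n+2},\dots$, so it is independent of $\hat f$. When it has length $j$, the regret of the round is at most
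\[
\mathcal E_j-\mathcal E_T+\|H_j\|^2\,\E\Big\|\int u\,(\hat\pi-\pi)\Big\|^2 .
\]
Put $N_n=n^{1/(2\beta+k)}$. Lemmas~\ref{lem:est} and \ref{lem:stable} bound the expectation by $CN_n^{2-2\beta}\log^CT$. By Eq.~(\ref{eq:restart}) and Lemma~\ref{lem:geom}, the epoch costs at most
\[
C\big(1+\delta nN_n^{2-2\beta}\big)\log^CT=C\big(1+\delta n^{(k+2)/(2\beta+k)}\big)\log^CT .
\]
There are $O(\log T)$ epochs, which completes (a).

\textbf{Step 3: Part (c).} Split $\R^r$ into the stable and unstable subspaces of $F$. A unit vector in the kernel has $\|X_0\|,\|X_t\|\le1$. Hence $\|b_{s,t}\|\le C_\Theta(\varrho^s+\varrho^{t-s})$ for some $\varrho\in(0,1)$, and $\sum_s\|b_s\|^{\min\{\beta,1\}}\le C_\Theta$.

By Eq.~(\ref{eq:post}), we get $\pi(u)\le C_\Theta\exp(-\|u\|^2/2+C_\Theta\|u\|)$ for every $f\in\cF$ and every past. So $z_{t+1}-\ell_t$ has uniformly sub-Gaussian conditional tails. The same is true under any mixture over $f$.

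Let $P$ be the true law and $\bar P$ the mixture of Lemma~\ref{lem:net} for the known filter. Predict the conditional mean $\bar m_t$ under $\bar P$. The variational formula for divergence, applied to linear functions, gives
\[
\|m_t-\bar m_t\|^2\le C_\Theta\,\KL\big(P(z_{t+1}\mid z^t)\,\big\|\,\bar P(z_{t+1}\mid z^t)\big).
\]
The chain rule and Lemma~\ref{lem:net} finish the proof.
\end{proof}

For $\beta>1$ and $\hat f=\varphi e^{\hat g}\in\cF$, define
\[
\gamma=\hat g-g,\qquad \gamma^*(x)=\sup_{\|y\|\le1/K}\|\nabla\gamma(x+y)\|,\qquad
\omega^2=\int\varphi\,\big(\gamma^2+(\gamma^*)^2\big).
\]
Note that always $\omega\le C$.

\begin{lemma}\label{lem:est}
For $n\le T$ there is an estimate $\hat f\in\cF$ based on $z^n$ such that $\omega^2\le CN_n^{2-2\beta}\log^CT$ with probability at least $1-CT^{-10}$.
\end{lemma}

\begin{proof}
If $N_n\le K^2$, take $\hat f=\varphi$. Otherwise $K^2\le N_n\le\sqrt n$. At least $n/2$ indices satisfy $p_{s,n}\le2r/n$. Let $\tilde P$ be the empirical law of their residuals $\hat\e_s$.

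Partition $\R^k$ into cubes of side $1/N_n$, and write $\varphi(Q)=\int_Q\varphi$. We claim that, with the stated probability, every cube $Q$ meeting the ball of radius $K+2$ satisfies
\begin{equation}\label{eq:cells}
\Big|\tilde P(Q)-\int_Qf\Big|\le C\Big(\frac{K^2\varphi(Q)}{\sqrt n}+\sqrt{\frac{\varphi(Q)\log T}n}+\frac{\log T}n\Big).
\end{equation}
First replace $U$ by a fixed $u$ with $\|u\|\le K$. The variables $\e_s-b_su$ are independent. The shifts are $O(K/\sqrt n)$, and $\log f$ is $CK$-Lipschitz in this region. So the probability of $Q$ changes by a factor $1+O(K^2/\sqrt n)$. Bernstein's concentration inequality gives Eq.~(\ref{eq:cells}) for this $u$.

Enlarging or shrinking $Q$ by $1/n$ on each side changes its probability by a factor $1+O(N_n/n)$. Take a union bound over these modified cubes and a $1/n$-net of the values of $u$. There are at most $T^C$ events. Sandwiching gives the claim for all $\|u\|\le K$ at once, and hence for $U$ when $\|U\|\le K$.

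Fix a countable $L^1$-dense subset of $\cF$. Let $\hat f$ be its first member that satisfies Eq.~(\ref{eq:cells}) with $2C$ in place of $C$, or $\varphi$ if there is none. On the event above, such a member exists. Apply the mean value theorem to $\int_Q\varphi\,(e^{\hat g}-e^g)$ and use $|\gamma|\le2L$. This gives a point $x_Q\in Q$ with
\[
|\gamma(x_Q)|\le\frac{CK^2}{\sqrt{n\varphi(Q)}}\le CK^2N_n^{-\beta}\varphi(x_Q)^{-1/2}.
\]

Fix $\|x\|\le K+1$. Let $P$ be the Taylor polynomial of $\gamma$ at $x$ of degree $\lceil\beta\rceil-1$. On the ball of radius $C_2/N_n$ about $x$, equivalence of norms on polynomials gives $\sup\|\nabla P\|\le C_3(N_n/C_2)\sup|P|$, with $C_3$ independent of $C_2$. For large $C_2$, every point of this ball is within $2\sqrt k/N_n$ of some $x_Q$ in the ball. Fixing $C_2$ large enough therefore gives $\sup|P|\le2\max|P(x_Q)|$.

On this ball $|P-\gamma|\le CN_n^{-\beta}$, and $\varphi$ varies by a bounded factor. Hence
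\[
|\gamma(x)|+N_n^{-1}\|\nabla\gamma(x)\|\le CK^2N_n^{-\beta}\varphi(x)^{-1/2}.
\]
In this region $\varphi$ also varies by a bounded factor over distances $1/K$. So the ball $\|x\|\le K$ contributes at most $CK^{k+4}N_n^{2-2\beta}$ to $\omega^2$. Its complement contributes at most $CT^{-20}$.
\end{proof}

\begin{lemma}\label{lem:stable}
For fixed $f,\hat f\in\cF$, we have $\E\|\int u\,(\hat\pi-\pi)\|^2\le CK^6\omega^2+CT^{-10}$.
\end{lemma}

\begin{proof}
Call $s$ large if $\|b_s\|>1/(2K^2)$, and small otherwise. There are at most $4rK^4$ large indices. Let $\pi_1$ be the conditional density of $U$ when the noise has density $\hat f$ at large indices and $f$ at small ones. The chain rule, Pinsker's inequality and Eq.~(\ref{eq:kl}) give $\E\,\TV(\pi,\pi_1)^2\le CK^4\omega^2$.

Let $\pi_2$ be $\pi_1$ conditioned on $\|u\|\le K$. Then $\TV(\pi_1,\pi_2)\le\TV(\pi,\pi_1)+\pi(\|u\|>K)$. Moreover $\hat\pi(u)\propto\pi_2(u)e^{Y(u-U)}$, where
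\[
Y(y)=\sum_{s\text{ small}}\big(\gamma(\e_s+b_sy)-\gamma(\e_s)\big).
\]
When $\|U\|\le K$, this gives $\TV(\pi_2,\hat\pi)\le2\sup_{\|y\|\le2K}|Y(y)|$.

Symmetry gives $\int f\nabla\gamma=0$. For $\|x\|\le1$ we have $|f(x'-x)/f(x')-1|\le C\|x\|e^{2\|x'\|}$. By Cauchy--Schwarz, $\|\E\nabla\gamma(\e_s+x)\|\le C\omega\|x\|$. Thus, for $\|y\|\le2K$,
\[
|\E Y(y)|\le C\omega\sum_s\|b_sy\|^2\le CK^2\omega .
\]
On this ball, summand $s$ of $Y$ vanishes at zero and is $\gamma^*(\e_s)\|b_s\|$-Lipschitz. Symmetrization and Dudley's bound on an $r$-dimensional ball \cite[Sections 2.2--2.3]{vw} give
\[
\E\sup_{\|y\|\le2K}|Y(y)-\E Y(y)|^2\le CK^2\sum_s\|b_s\|^2\,\E\gamma^*(\e_s)^2\le CK^2\omega^2 .
\]
Altogether, $\E\,\TV(\pi,\hat\pi)^2\le CK^4\omega^2+CT^{-20}$. The means of $\pi$ and $\hat\pi$ differ by at most $2K\,\TV(\pi,\hat\pi)+\int_{\|u\|>K}\|u\|\pi$, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:unknown}}

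\begin{proof}
\textbf{Step 1: Clipping is rarely active.} The vector $\tau_*(B)x_t$ is linear in the noise and has bounded variance. The noise covariance is at least $e^{-L}I$, so this vector is sub-Gaussian with constant $C$. Let $\mathcal A$ be the event that $\|\tau_*(B)x_t\|\le K$ for all $t\le T$. Taking $C_0$ large makes the probability of its complement smaller than any prescribed power of $1/T$.

Let $\tau\in\mathcal M$. Since $\tau_*(0)=1$, the greatest common divisor of $B\tau$ and $\tau_*$ divides $\tau$. So $\tau=P_1B\tau+P_2\tau_*$ for some polynomials $P_1,P_2$. On $\mathcal A$, the chosen $\tau$ satisfies $\|\tau(B)x_s\|\le K$ for all $s<t$. The identity then gives
\[
\|x_t-y_t\|=\|\tau(B)x_t\|\le C_1K,
\]
with $C_1$ depending only on $\mathcal M$.

Applying Eq.~(\ref{eq:schur}) to the companion matrix of $\Phi$ gives $\E\|x_t-y_t\|^4\le T^C$, with $C$ independent of $C_0$. By Cauchy--Schwarz, clipping changes $x_t-y_t$ by at most $T^{-10}$ in mean square.

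\textbf{Step 2: Comparing clipped means.} Let $P$ be the true law of $x^T$. By Pinsker's inequality, the squared distance between the clipped conditional means under $P$ and $\bar P$ is at most $2C_1^2K^2$ times the divergence between the conditional laws. The chain rule gives
\[
\text{Regret}\le CK^2\,\KL(P\|\bar P)+C .
\]
Lemma~\ref{lem:net} completes the proof.
\end{proof}

\begin{lemma}\label{lem:net}
There is a finite mixture $\bar P$ of models in $\mathcal K\times\cF$ such that $\KL(P\|\bar P)\le CT^{k/(2\beta+k)}$ for the law $P$ of $x^T$ under every such model. If $(\Phi,\Theta)$ is fixed, the mixture can be taken over $f$ alone.
\end{lemma}

\begin{proof}
The Kolmogorov--Tikhomirov bound \cite[Theorem 2.7.1]{vw} states that a $C^\beta$ ball on a unit cube has a uniform $\epsilon$-net of log cardinality at most $C\epsilon^{-k/\beta}$. Use it on each lattice cube $Q$ with accuracy $\epsilon\varphi(Q)^{-1/4}$, and use the zero function when this accuracy exceeds $L$. The sums $\sum_Q\varphi(Q)^{k/(4\beta)}$ and $\sum_Q\varphi(Q)^{1/2}$ converge. So the functions $g$ have an $L^2(\varphi)$-net of radius $C\epsilon$ and log cardinality at most $C\epsilon^{-k/\beta}$.

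Doubling the radius lets us take the centers in the class. Choose $\epsilon=T^{-\beta/(2\beta+k)}$. By Eq.~(\ref{eq:kl}), each $f$ has a center $f_0$ with $(T+q)\KL(f\|f_0)\le CT^{k/(2\beta+k)}$.

Next write $x^T=\mathbf A\e^T$ with $\mathbf A=\mathbf S^{-1}\mathbf T$, where $\mathbf S$ and $\mathbf T$ are the convolution matrices of $\Phi$ and $\Theta$. Both have norm at most $A$, and $\|\mathbf S^{-1}\|\le T^C$ by Eq.~(\ref{eq:schur}).

We claim that $\|\mathbf T^\top y\|\ge cT^{-r}\|y\|$ for all $y\in\R^{kT}$. Outside $r$ arcs of total length $\pi/T$, we have $|\det\Theta(e^{i\vartheta})|=\prod_j|1-\lambda_je^{i\vartheta}|\ge cT^{-r}$. There, the least singular value of $\Theta(e^{i\vartheta})$ is also at least $cT^{-r}$. The Fourier series of $y$ has squared norm at most $T\|y\|^2$ at every point, so the arcs carry at most half its energy. Parseval's identity proves the claim.

Hence $\mathbf A$ has a right inverse of norm at most $T^C$, and is $T^C$-Lipschitz in the coefficients on $\mathcal K$. For any constant $C_4$, there is thus a net of $\mathcal K$ of polynomial size such that every $\mathbf A$ equals $\mathbf A_0(I+\mathbf E)$, with $\mathbf A_0$ from the net and $\|\mathbf E\|\le T^{-C_4}$.

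Let $P_0$ be the law given by $(\mathbf A_0,f_0)$, and let $f_0^\otimes$ be the product density. Data processing and a change of variables give
\[
\KL(P\|P_0)\le(T+q)\KL(f\|f_0)-\log\det(I+\mathbf E)
+\E\log\frac{f_0^\otimes(\e^T)}{f_0^\otimes((I+\mathbf E)\e^T)} .
\]
The last two terms total at most $T^C\|\mathbf E\|^{\min\{\beta,1\}}$, which is at most one for large $C_4$.

Let $\bar P$ be the uniform mixture over the product of the two nets. Then $\KL(P\|\bar P)$ exceeds $\KL(P\|P_0)$ by at most the logarithm of the number of components, which is at most $CT^{k/(2\beta+k)}$. For fixed coefficients, omit the second net.
\end{proof}

\end{document}
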